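# Asynchrony Changes the Worst-Case Convergence Exponent of Block Coordinate Descent on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth convex function, gradient descent has error $O(R^2/T)$ after $T$ steps, where $R$ is the initial distance to a minimizer, and it never moves away from that minimizer. We show that partially asynchronous block coordinate descent with a constant stepsize has neither property. Suppose that delays are bounded and that each processor updates at least once every $B$ steps. For sufficiently many processors and sufficiently small stepsizes, the worst-case error over all dimensions decays with an exponent arbitrarily close to $\beta_\star=2\sqrt B/(B+1)$. If the function also satisfies the Polyak-Łojasiewicz condition with condition number $\kappa$, then the iterates converge. However, in the same regime, their worst-case drift grows as a power of $\kappa$ with exponent arbitrarily close to $(1-\beta_\star)/2$. The $1/T$ rate also fails for two processors on fixed periodic schedules. In particular, two-block cyclic coordinate descent with its usual stepsize has worst-case exponent at most $2\sqrt2/3$. For rank-deficient least squares and small stepsizes, the drift exponent tends to $1/2$ as $B$ grows, and we leave its exact value open.

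## I. Introduction

Asynchronous algorithms let processors compute without waiting for one another. In partially asynchronous block coordinate descent (BCD) [2], each of $n$ processors takes gradient steps on its own block of variables, using possibly outdated copies of the other blocks. This method converges linearly under error bound conditions [3], [4], and it has been analyzed with locally chosen stepsizes [5] and more general delays [6]. Yazdani and Hale [1] studied it under the Polyak-Łojasiewicz (PL) condition, motivated in part by rank-deficient least squares problems in estimation and system identification.

A linear rate leaves two questions open. The first is which minimizer the algorithm returns. The analysis in [1] assumes finitely many minimizers, whereas a rank-deficient problem has an affine space of them. The second is how fast the error falls when the problem is so ill-conditioned that the linear rate says nothing. For synchronous gradient descent on a convex function, one fact settles both: the distance to each minimizer never increases. The limit is therefore within $R=\|x(0)-x^*\|$ of any minimizer $x^*$, and the error is $O(R^2/T)$.

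For deterministic block methods, the standard $O(1/T)$ bounds replace $R$ by the radius of the initial level set [7], [8]. That radius can be arbitrarily larger than $R$. Bounds in terms of $R$ are known under an isotonicity assumption [9], for randomly selected coordinates [10], and for modified cyclic methods [11]. Worst cases of cyclic BCD have also been computed numerically over finite horizons [12]. To our knowledge, it was not known whether the level set is an artifact of the proofs, even for two blocks without delays.

Regarding the limit point, a fixed preconditioner changes the norm in which the nearest minimizer is selected [13], and summable changes of metric preserve boundedness [14]. Asynchrony changes the metric indefinitely. The PL condition alone bounds the path length of gradient descent by $O(\sqrt\kappa R)$ [15]. In data-parallel methods, unequal speeds bias the objective itself [16]. That effect is different from ours, since in BCD the set of solutions does not depend on the speeds.

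***Contributions:*** Let $B$ bound the time between updates, and define
$$\beta_\star(B)=\frac{2\sqrt B}{B+1}.$$

- For smooth convex objectives and small stepsizes, we prove an error bound of order $R^2T^{-\beta}$. Under the PL condition we also prove a drift bound of order $\kappa^{(1-\beta)/2}R$. Here $\beta\to\beta_\star(B)$ as the stepsize tends to zero (Theorem 1).
- For every stepsize and every $\beta\in(\beta_\star(B),1)$, we prove lower bounds of both forms. They use sufficiently many processors, dimension $O(\log T)$, and no communication delays (Theorem 2).
- With two processors, we show that the exponent falls below one under plain alternation, under periodic communication, and under periodic changes of speed (Theorem 3). Thus the level-set radius in [7] cannot be replaced by $R$.
- For least squares with two processors, we show that the drift can be of order $\kappa^{1/2-O(1/\log B)}R$ (Theorem 4).

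Section II gives the model, and Section III states the main results. Section IV treats least squares, and Section V concludes. The longer proofs are in the Appendix.

## II. Background and Asynchronous Algorithm

We write $x_i$ for block $i$ of a vector and $x[k]$ for its scalar coordinate $k$. All norms are Euclidean.

### A. Optimization Problem

The processors minimize a function $f:\mathbb R^m\to\mathbb R$.

**Assumption 1.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and the set $\mathcal X^*$ of minimizers is nonempty. The minimum value is $f^*$.

**Definition 1** (PL inequality). For $0<\mu\le L$, the function $f$ is $\mu$-PL if $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$ for all $x$. We then write $\kappa=L/\mu$. △

Convexity gives $f(x)-f^*\le\|\nabla f(x)\|\operatorname{dist}(x,\mathcal X^*)$. Hence, as in [17],
$$f-f^*\ge2\mu\operatorname{dist}(\cdot,\mathcal X^*)^2\quad\Longrightarrow\quad f\text{ is }\mu\text{-PL}.\tag{1}$$

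### B. Asynchronous Parallel Block Coordinate Descent

Split $x=(x_1,\dots,x_n)$. Processor $i$ updates $x_i$ at the times in a set $T^i\subseteq\{0,1,\dots\}$. It uses the local copy
$$x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big),\qquad\tau^i_i(t)=t.$$

**Algorithm 1** (Asynchronous BCD [1], [2]). Choose a common initial point $x(0)$ and a stepsize $\gamma>0$. For each $t$ and $i$, set
$$x_i(t+1)=\begin{cases}x_i(t)-\gamma\nabla_if(x^i(t)),&t\in T^i,\\x_i(t),&\text{otherwise.}\end{cases}$$

We call the sets $T^i$ and the times $\tau^i_j(t)$ a *schedule*.

**Assumption 2.** There are integers $B,Q\ge1$ such that:

1. any $B$ consecutive times include an element of each $T^i$;
2. $\max\{0,t-Q+1\}\le\tau^i_j(t)\le t$ for all $i$, $j$, and $t\in T^i$.

The model of [1] has $Q=B$. We separate the two constants to distinguish their effects. The case $B=1$ means equal speeds, and $Q=1$ means no communication delay.

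## III. Convergence Analysis

### A. Upper Bounds

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that
$$\eta:=8\gamma L\sqrt n\,(B+Q)\le\tfrac12.$$
Take $p=1$, or take $p=2$ if $f$ is quadratic. Define $\beta\in(0,1)$ by
$$\frac{1-\beta}{\beta}=\frac{(\sqrt B-1+\eta)^2}{2p\sqrt B\,(1-\eta)}.\tag{2}$$
For every $x^*\in\mathcal X^*$ and every $t$, with $R=\|x(0)-x^*\|$,
$$f(x(t))-f^*\le5LR^2\big(1+\gamma Lt/\sqrt B\big)^{-\beta}.\tag{3}$$
If $f$ is also $\mu$-PL, then $x(t)$ converges to a minimizer $x(\infty)$, and
$$f(x(t))-f^*\le3LR^2\Big(1-\frac{\gamma\mu}{4B}\Big)^t,\tag{4}$$
$$\|x(t)-x^*\|\le11\sqrt B\,\kappa^{(1-\beta)/2}R.\tag{5}$$

*Proof:* The proof is in Appendix A. ∎

The linear rate (4) is of the type found in [1], [3]. The new statements are (3) and (5).

For $p=1$, the exponent tends to $\beta_\star(B)$ as $\gamma\to0$. This number has a geometric meaning. On average, the algorithm moves along $-D\nabla f$, where $D$ is diagonal with entries in $[1/B,1]$. By the Kantorovich inequality [18], $\beta_\star(B)$ is the cosine of the largest possible angle between $\nabla f$ and $D\nabla f$.

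### B. Matching Lower Bounds

As usual for worst-case bounds, the objective may depend on the horizon.

**Definition 2.** Fix $\gamma$, $L$, $n$, and a family of schedules. Algorithm 1 is *$\beta$-slow* on this family if there is a $c_0>0$ with the following property. For each $T\ge1$, one can choose a dimension $m\le c_0^{-1}\log(T+1)$, a partition into $n$ blocks, an $f$ satisfying Assumption 1, a schedule in the family, and points $x(0)$ and $x^*\in\mathcal X^*$ at distance one, such that:

1. $f$ is $(c_0/T)$-PL;
2. $f(x(T))-f^*\ge c_0T^{-\beta}$;
3. $x(t)$ converges to a minimizer with $\|x(\infty)-x^*\|\ge c_0T^{(1-\beta)/2}$. △

Here $\kappa$ is proportional to $T$, so item 3 is a drift of order $\kappa^{(1-\beta)/2}$.

**Theorem 2.** Let $B\ge2$ and $\beta\in(\beta_\star(B),1)$. There is an $n_0=n_0(B,\beta)$ such that, for all $n\ge n_0$ and all $\gamma,L>0$, Algorithm 1 is $\beta$-slow on the schedules that satisfy Assumption 2 with $Q=1$.

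*Proof:* The proof is in Appendices B–D. ∎

Theorems 1 and 2 together determine both exponents.

**Corollary 1.** Fix $B\ge2$, $Q\ge1$, and $\varepsilon>0$. Take $n$ sufficiently large, and then $\gamma L$ sufficiently small. Under Assumptions 1 and 2, up to factors independent of $T$, $\kappa$, and $m$:

1. the worst case of $(f(x(T))-f^*)/R^2$ lies between $T^{-\beta_\star(B)-\varepsilon}$ and $T^{-\beta_\star(B)+\varepsilon}$;
2. for large $\kappa$, the worst case of $\|x(\infty)-x^*\|/R$ over $(L/\kappa)$-PL objectives lies between $\kappa^{\vartheta-\varepsilon}$ and $\kappa^{\vartheta+\varepsilon}$, where
$$\vartheta=\frac{(\sqrt B-1)^2}{2(B+1)}.$$

For the values $B=10$, $100$, and $1000$ used in [1], $\beta_\star(B)$ is about $0.575$, $0.198$, and $0.063$.

### C. Two Processors on Periodic Schedules

The schedule in Theorem 2 is tailored to the objective. The next result uses schedules that are fixed in advance.

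**Theorem 3.** Let $n=2$ and $0<\gamma L\le2$. Algorithm 1 is $\beta$-slow for every $\beta\in(\beta_\star(\hat B),1)$ on each of the following schedules.

1. *Alternation.* The processors update in turn, without delays. Here $\hat B=4/(4-\gamma L)$.
2. *Periodic communication.* Both processors update at every step, and they exchange values every $Q\ge2$ steps. Here $\hat B=Q\big/\sum_{s=0}^{Q-1}(1-\gamma L/2)^s$.
3. *Periodic speeds.* There are no delays. One processor updates at every step and the other at multiples of $B\ge2$. They swap roles every $PB$ steps, where $P$ is a sufficiently large integer independent of $T$. Here $\hat B=(B+1)^2/(4B)$.

In each case $\hat B>1$, and $f$ can be chosen so that each $\nabla_if$ is $(L/2)$-Lipschitz in $x_i$.

*Proof:* The proof is in Appendices B–D. ∎

Case 1 is cyclic BCD. The choice $\gamma=2/L$ is the usual reciprocal of the block Lipschitz constant. It gives an exponent of at most $\beta_\star(2)=2\sqrt2/3\approx0.943$, and no smaller constant stepsize restores the exponent one.

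Case 2 shows that the dependence on $\eta$ in (2) is necessary. For $n=2$, $B=1$, $Q\ge2$, and $\eta\le1/2$, Theorems 1 and 3 place the loss in the exponent between two constant multiples of $(\gamma LQ)^2$.

In case 3 we have $\beta_\star(\hat B)<2\beta_\star(B)$. Two processors therefore come within a factor of two of the exponent in Corollary 1.

Standard regularization removes most of the loss when $T$ is known. Add $\frac\lambda2\|x-x(0)\|^2$ to $f$, with $\lambda=4B\log T/(\gamma T)$. If $T\ge2$, $\lambda\le L$, and $\eta\le1/4$, then applying (4) to the new objective gives
$$f(x(T))-f^*\le\lambda R^2/2+6LR^2/T.$$

## IV. Case Study

We now consider least squares, where synchronous gradient descent returns the minimizer nearest to $x(0)$. Theorem 1 with $p=2$ bounds the drift exponent by a number that tends to
$$\frac12\left(\frac{\sqrt B-1}{\sqrt B+1}\right)^2$$
as $\gamma\to0$. We do not match this value for fixed $B$. We do show that its limit $1/2$ as $B\to\infty$ is correct.

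**Theorem 4.** Let $\gamma L\le1$, $B\ge9$, and $\kappa=B^J$ for an integer $J\ge1$. There are an $(L/\kappa)$-PL least squares objective on $\mathbb R^{J+1}$ with $L$-Lipschitz gradient, a two-processor schedule satisfying Assumption 2 with $Q=1$, and points $x(0)$ and $x^*\in\mathcal X^*$ at distance one, such that
$$\|x(\infty)-x^*\|\ge2^{-1/2}\,\kappa^{\frac12-\frac{\log21}{\log B}}.$$

*Proof:* Take
$$f(x)=\frac L8\sum_{j=1}^JB^{-j}\big(x[j]-\sqrt B\,x[j-1]\big)^2,$$
with $x^*=0$ and $x(0)=(1,0,\dots,0)$. The inequality $(u-v)^2\le2u^2+2v^2$ bounds the Hessian by $LI$. The $J\times(J+1)$ bidiagonal matrix in this sum has singular values at least $\sqrt B-1\ge2$. Hence the nonzero eigenvalues of the Hessian are at least $LB^{-J}$, which gives the PL property.

One processor owns the even coordinates and the other owns the odd ones. Put $\zeta_j=B^{-j/2}x[j]$ and $p_j=\gamma LB^{-j}/4\le1/4$. An update of coordinate $j$ adds $p_j(\zeta_k-\zeta_j)$ to $\zeta_j$ for each neighbor $k=j\pm1$ in $\{0,\dots,J\}$. All $\zeta_j$ therefore remain nonnegative.

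Run stages $j=1,\dots,J$. Stage $j$ lasts $BN_j$ steps, where $N_j=\lceil1/(4p_{j-1})\rceil$. The owner of coordinate $j$ updates at every step, and the other processor updates at multiples of $B$. Note that
$$N_jp_{j-1}=BN_jp_j\in[1/4,1/2].$$

Suppose that $\zeta_{j-1}=\zeta$ when stage $j$ begins. Throughout the stage, $\zeta_{j-1}\ge(1-2p_{j-1})^{N_j}\zeta\ge\zeta/4$. At its end,
$$\zeta_j\ge\frac\zeta8\big(1-(1-2p_j)^{BN_j}\big)\ge\frac\zeta8(1-e^{-1/2})\ge\frac\zeta{21}.$$
Thus $\zeta_J\ge21^{-J}$ after stage $J$.

From then on, let both processors update at every step. The iterates converge to the orthogonal projection of the current point onto the span of $(B^{j/2})_{j=0}^J$. That vector has squared norm at most $2B^J$, and all coordinates of the current point are nonnegative. The projection therefore has norm at least $21^{-J}B^{J/2}/\sqrt2$. ∎

## V. Conclusions

On smooth convex functions, bounded asynchrony changes the worst-case convergence exponent of block coordinate descent. Under the PL condition, it can also move the limit by a power of the condition number. We found both exponents in the limit of small stepsizes and many processors. Their exact values remain open for least squares, for a fixed number of processors, and for cyclic BCD at a fixed stepsize.

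## References

[1] K. Yazdani and M. Hale, "Asynchronous parallel nonconvex optimization under the Polyak-Łojasiewicz condition," arXiv:2102.04547, 2021.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, 1991.

[4] L. Cannelli, F. Facchinei, G. Scutari, and V. Kungurtsev, "Asynchronous optimization over graphs: Linear convergence under error bound conditions," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] M. Ubl and M. Hale, "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307, 2022.

[6] T. Sun, R. Hannah, and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494, 2017.

[7] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM J. Optim.*, vol. 23, 2013.

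[8] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," *Math. Program.*, vol. 163, 2017.

[9] A. Saha and A. Tewari, "On the nonasymptotic convergence of cyclic coordinate descent methods," *SIAM J. Optim.*, vol. 23, 2013.

[10] J. Liu and S. J. Wright, "Asynchronous stochastic coordinate descent: Parallelism and convergence properties," *SIAM J. Optim.*, vol. 25, 2015.

[11] C. Song and J. Diakonikolas, "Cyclic coordinate dual averaging with extrapolation," *SIAM J. Optim.*, vol. 33, 2023.

[12] Y. Kamri, J. M. Hendrickx, and F. Glineur, "On the worst-case analysis of cyclic coordinate-wise algorithms on smooth convex functions," *European Control Conference*, 2023.

[13] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro, "Characterizing implicit bias in terms of optimization geometry," *ICML*, 2018.

[14] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Anal.*, vol. 78, 2013.

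[15] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[16] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434, 2026.

[17] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," *ECML PKDD*, 2016.

[18] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[19] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, 2017.

[20] S. Kamin, L. A. Peletier, and J. L. Vázquez, "On the Barenblatt equation of elasto-plastic filtration," *Indiana Univ. Math. J.*, vol. 40, 1991.

[21] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

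[22] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

## VI. Appendix

### A. The Upper Bound

We analyze an auxiliary sequence, in the spirit of perturbed iterate analysis [19]. Put $b=\sqrt B$ and $N=B+Q$. Fix $t$ and let $T=t+1$. Modify the run so that every processor updates at time $t$, with the added updates using current values. This preserves Assumption 2 and the iterates $x(0),\dots,x(t)$.

The update times of processor $i$ now divide $\{0,\dots,T-1\}$ into intervals of length at most $B$, each ending in an update. For $s$ in such an interval $I$ with last element $s'$, put
$$D_i(s)=1/|I|,\qquad\hat g_i(s)=\nabla_if(x^i(s')).$$
Let $D(s)$ be the diagonal matrix with entry $D_i(s)$ on block $i$. Starting from $y(0)=x(0)$, define
$$w(s)=-\gamma D(s)\hat g(s),\qquad y(s+1)=y(s)+w(s).$$
This spreads each update evenly over its interval. In particular, $x_i(s)=y_i(\min I)$ for $s\in I$. Finally, put
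$$u(s)=D(s)^{1/2}\hat g(s),\qquad e(s)=\nabla f(y(s))-\hat g(s).$$
Note that $\|w(s)\|\le\gamma\|u(s)\|$.

**Lemma 1.** Suppose that positive weights satisfy $A_s\le2A_k$ whenever $|s-k|\le N$. Then
$$\sum_{s<T}A_{s+1}\|e(s)\|^2\le\frac{\eta^2}{16}\sum_{s<T}A_{s+1}\|u(s)\|^2.$$

*Proof:* With $s'$ as above, block $j$ of $x^i(s')$ equals $y_j(k)$ for some $k\in[0,T)$ with $|k-s|<N$. Applying Cauchy-Schwarz in each block gives
$$\|x^i(s')-y(s)\|^2\le N\gamma^2\sum_{|k-s|<N}\|u(k)\|^2.$$
Therefore $\|e(s)\|^2\le nL^2N\gamma^2\sum_{|k-s|<N}\|u(k)\|^2$. Each $k$ occurs for fewer than $2N$ values of $s$. The weighted sum thus has the factor $4nL^2N^2\gamma^2=\eta^2/16$. ∎

*Proof of Theorem 1:* Write $\Delta_s=f(y(s))-f^*$. At a fixed time $s$, write $g=\nabla f(y(s))$ and $z=y(s)-x^*$. We have $p\Delta_s\le\langle g,z\rangle$. Also, $|d^{-1/2}-bd^{1/2}|\le b-1$ for $d\in[1/B,1]$. Together with the descent lemma, this gives
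$$\Delta_{s+1}-\Delta_s\le\gamma\Big(-\|u\|^2+\|e\|\|u\|+\frac{\gamma L}2\|u\|^2\Big),\tag{6}$$
$$\|g+bw/\gamma\|\le(b-1)\|u\|+\|e\|,\qquad\|g\|\le b\|u\|+\|e\|.\tag{7}$$

Choose an integer $s_1\in[0,T]$, with $s_1=T$ if the PL condition is not assumed. Put $\theta_s=s+b/(\gamma L)$ and $A_0=1$, and define
$$\frac{A_s}{A_{s+1}}=\begin{cases}1-\beta/\theta_{s+1},&s<s_1,\\1-\gamma\mu/(4B),&s\ge s_1.\end{cases}$$
These ratios lie in $[1-\gamma L,1]$ and $\gamma LN\le1/16$, so Lemma 1 applies. Moreover,
$$A_s\ge(\theta_{s+1}/\theta_1)^\beta\ge\tfrac12(\theta_s/\theta_0)^\beta\qquad(s\le s_1).\tag{8}$$

For $s\le s_1$, define the energy
$$\mathcal E_s=A_s\Big(\Delta_s+\frac{\beta b}{2p\gamma\theta_s}\|y(s)-x^*\|^2\Big).$$
For $s<s_1$ we have $A_s/\theta_s=(A_{s+1}/\theta_{s+1})(1+(1-\beta)/\theta_s)$. Hence
$$\begin{aligned}\frac{\mathcal E_{s+1}-\mathcal E_s}{A_{s+1}}&\le\Delta_{s+1}-\Delta_s+\frac\beta{p\theta_{s+1}}\Big[\langle z,g+bw/\gamma\rangle-\frac{b(1-\beta)}{2\gamma\theta_s}\|z\|^2+\frac b{2\gamma}\|w\|^2\Big]\\&\le\Delta_{s+1}-\Delta_s+\frac{\gamma(1-\eta)}{(b-1+\eta)^2}\|g+bw/\gamma\|^2+\frac L2\|w\|^2.\end{aligned}$$
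The second line follows by maximizing over $z$ and using (2).

Now set
$$\bar e=\frac{4\|e\|}\eta,\qquad\chi=\frac\eta{b-1+\eta},\qquad\lambda=\frac{3\eta+(1-\eta)\chi}{16}\le\frac18.$$
We have $\gamma L\le\eta/16$ and $\|e\|\|u\|\le\frac\eta8(\bar e^2+\|u\|^2)$. By (7) and convexity of the square,
$$\frac{\|g+bw/\gamma\|^2}{(b-1+\eta)^2}\le(1-\chi)\|u\|^2+\frac\chi{16}\bar e^2.$$
Combining these bounds with (6), for $s<s_1$ we obtain
$$\frac{\mathcal E_{s+1}-\mathcal E_s}{\gamma A_{s+1}}\le\lambda(\bar e^2-\|u\|^2)-\frac\eta2\|u\|^2.\tag{9}$$

For $s\ge s_1$, the PL inequality and (7) give $\mu\Delta_s/(4B)\le(\|u\|^2+\|e\|^2)/4$. With (6), this yields
$$\frac{A_{s+1}\Delta_{s+1}-A_s\Delta_s}{\gamma A_{s+1}}\le\lambda(\bar e^2-\|u\|^2)-\frac12\|u\|^2.\tag{10}$$

Multiply (9) and (10) by $\gamma A_{s+1}$ and sum over $s$. By Lemma 1, the terms containing $\lambda$ have a nonpositive sum. Since $\mathcal E_0\le LR^2$,
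$$\begin{aligned}A_T\Delta_T&+\frac{\beta bA_{s_1}}{2p\gamma\theta_{s_1}}\|y(s_1)-x^*\|^2+\frac{\gamma\eta}2\sum_{s<s_1}A_{s+1}\|u(s)\|^2\\&+\frac\gamma2\sum_{s_1\le s<T}A_{s+1}\|u(s)\|^2\le LR^2.\end{aligned}\tag{11}$$

We now return to $x(t)$. By (11) and $\eta\ge8\gamma LB$,
$$\|y(T)-x(t)\|^2\le B\gamma^2\sum_{T-B\le s<T}\|u(s)\|^2\le\frac{R^2}{2A_T}.\tag{12}$$
Smoothness then gives
$$f(x(t))-f^*\le2\Delta_T+L\|y(T)-x(t)\|^2\le\frac{5LR^2}{2A_T}.$$
Taking $s_1=T$ and using (8) proves (3). Taking $s_1=0$ proves (4). In the unmodified run, $\|x(t+1)-x(t)\|\le\|y(T)-x(t)\|$, and this decays geometrically by (12) with $s_1=0$. Thus $x(t)$ converges to a minimizer.

For (5), take $s_1=\min\{T,\lceil\kappa\theta_0\rceil\}$. We have $\theta_{s_1}/\theta_0\le3\kappa$, and (2) gives $p/\beta\le3b$. By (8) and (11),
$$\|y(s_1)-x^*\|^2\le\frac{4p}\beta(3\kappa)^{1-\beta}R^2\le36B\kappa^{1-\beta}R^2.$$
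If $s_1<T$, then $A_{s_1}\ge\kappa^\beta/2$, and Cauchy-Schwarz gives
$$\|y(T)-y(s_1)\|^2\le2\gamma LR^2\sum_{s\ge s_1}\frac1{A_{s+1}}\le\frac{8B\kappa R^2}{A_{s_1}}\le16B\kappa^{1-\beta}R^2.$$
These two bounds and (12) prove (5). ∎

### B. A Self-Similar Polygon

Fix any $b>1$. Define $V(\phi)=-b\phi$ for $\phi\le0$ and $V(\phi)=-\phi/b$ for $\phi\ge0$, and apply $V$ to vectors coordinatewise. In the flow $\dot x=V(\nabla F(x))$, an increasing coordinate responds $b^2$ times faster than a decreasing one. Direction-dependent rates of this kind are known to produce anomalous exponents in Barenblatt's filtration equation [20].

We construct a trajectory along which the objective decreases while the norm grows. Let $S$ be the shift on $\ell^2(\mathbb Z)$, so that $(Sx)[i]=x[i-1]$.

**Lemma 2.** Let $\beta\in(\beta_\star(b^2),1)$. There are an integer $n_0$, vectors $z,g$ supported on $\{0,\dots,n_0-2\}$, and constants $a>1$, $c\in(0,1/a)$, and $\omega,\delta,\sigma,H>0$ with the following properties. Put
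$$z_j=a^jS^jz,\qquad g_j=c^jS^jg,\qquad\bar h_j(x)=\langle g_j,x\rangle-\delta(ac)^j.$$
Then, for all integers $j$ and $k$:

- (a) $z_{j+1}-z_j=\omega(a/c)^jV(g_j)$;
- (b) $\bar h_{j-1}(z_j)=\bar h_j(z_j)=H(ac)^j$;
- (c) $\bar h_j(z_j)-\bar h_k(z_j)\ge\sigma(ac)^{\min(j,k)}$ if $k\notin\{j-1,j\}$;
- (d) $ac=(a/c)^{-\hat\beta}$ and $a=(a/c)^{(1-\hat\beta)/2}$ for some $\hat\beta\in(0,\beta)$.

*Proof:* We first use vectors of infinite support. For small $\omega>0$, define $a>1$ and $q\in(0,1)$ by $a/q=1+b\omega$ and $aq=1-\omega$. Put
$$z[i]=q^{|i|},\qquad g[i]=\begin{cases}bq^{|i|},&i\le0,\\-q^i,&i\ge1.\end{cases}$$
Then $aSz-z=\omega V(g)$.

Let $C(k)=\langle g,S^kz\rangle$, $Z=1/(1-q^2)$, and $C_0=(b-1)Z+1>b$. Summing geometric series gives
$$C(k)=q^k(C_0-k),\qquad C(-k)=q^k(C_0+bk)\qquad(k\ge0).$$
Set $c=C(1)/C(0)=q(1-1/C_0)$. The identity $q^2(C_0-1)=C_0-b$ gives $cq=1-b/C_0$. By Bernoulli's inequality,
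$$\frac{c^{-k}C(k)}{C_0}=\frac{1-k/C_0}{(1-1/C_0)^k}<1\qquad(k\ge2),$$
$$\frac{c^kC(-k)}{C_0}\le\Big(1-\frac{b^2}{C_0^2}\Big)^k<1\qquad(k\ge1).$$
Thus
$$c^{-k}C(k)<C(0)\qquad\text{for all }k\notin\{0,1\}.\tag{13}$$

As $\omega\to0$,
$$\log a\sim\frac{b-1}2\,\omega,\qquad\log c\sim-\frac{(b+1)^2}{2(b-1)}\,\omega.$$
It follows that $-\log(ac)/\log(a/c)\to2b/(b^2+1)=\beta_\star(b^2)$. Fix $\omega$ so that this ratio lies in $(0,\beta)$.

Next we truncate. Let $z^K$ be the restriction of $z$ to $[-K,K]$, and define $g^K$ by $\omega V(g^K)=aSz^K-z^K$. Then $g^K$ agrees with $g$ on $(-K,K]$. Its only other nonzero entries are
$$g^K[-K]=bq^K/\omega,\qquad g^K[K+1]=-aq^K/(b\omega).$$
Put
$$C_K(k)=\langle g^K,S^kz^K\rangle-a^{-k}/K,\qquad c_K=C_K(1)/C_K(0).$$
As $K\to\infty$, we have $C_K\to C$ pointwise and $c_K\to c$. We check that (13) holds for $C_K$ and $c_K$ when $K$ is large.

- Let $k\ge bZ/\omega$. If $k>K$, the positive entries of $g^K$ do not meet the support of $S^kz^K$. If $k\le K$, they contribute at most $bZq^k/\omega$, while entries $1,\dots,k$ contribute $-kq^k$. In both cases $C_K(k)<0$.
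- For $k$ below a negative constant independent of $K$, we have $c_K^{-k}C_K(k)\le c_K^{|k|}\|g^K\|\|z^K\|<C_K(0)$.
- The finitely many remaining inequalities hold by convergence.

Fix such a $K$, large enough that (d) also holds with $c_K$. Replace $z,g,c$ by $S^Kz^K,S^Kg^K,c_K$. Set $n_0=2K+3$, $\delta=1/K$, and $H=C_K(0)$. Then (a) holds, and
$$\bar h_k(z_j)=(ac)^jc^{-(j-k)}C_K(j-k).$$
This gives (b), and it shows that the difference in (c) is positive.

After division by $(ac)^{\min(j,k)}$, that difference depends only on $j-k$. For $|j-k|\ge n_0$, the difference equals $H(ac)^j+\delta(ac)^k$. A uniform $\sigma>0$ therefore exists. ∎

### C. From the Polygon to a Smooth Objective

The next definition collects what we need from an algorithm.

**Definition 3.** Consider a deterministic procedure that accesses $F$ only through $\nabla F$ and works in rounds. Let $X(t)$ be its iterate at the start of round $t$, and let $\phi_t=\nabla F(X(t))$. The procedure is a *$(b,n)$-ratchet* if there are $v,\Lambda>0$ such that the following hold for all sufficiently small $\ell$, in every dimension, from every $X(0)$, and for every convex $F$ with $\ell$-Lipschitz gradient.

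- (R1) Round $t$ evaluates $\nabla F$ at $X(t)$ and at finitely many other points. These points and all iterates of the round lie within $\Lambda\|\phi_t\|$ of $X(t)$.
- (R2) If $\phi_t$ is supported on $n$ consecutive coordinates, then $\|X(t+1)-X(t)-vV(\phi_t)\|\le\Lambda\ell\|\phi_t\|$.
- (R3) If coordinate $k$ of every gradient evaluated in rounds $t,\dots,t'-1$ is zero, then $|X(t')[k]-X(t)[k]|\le\Lambda\|\phi_t\|$. △

**Lemma 3.** Take $\beta$ and $n_0$ as in Lemma 2, and consider a $(b,n)$-ratchet with $n\ge n_0$. For each sufficiently small $\ell$ there is a $c_1>0$ with the following property. For every $T\ge1$, there are a convex $F$ in dimension $O(\log(T+1))$, with $\ell$-Lipschitz gradient and a minimizer at $0$, and a point $X(0)$, such that:

1. $F-F^*\ge(c_1/T)\operatorname{dist}(\cdot,\operatorname{argmin}F)^2$;2. $F-F^*\ge c_1T^{-\beta}$ at all iterates of rounds $0,\dots,T$;
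3. $X(t)$ converges to a minimizer of norm at least $c_1T^{(1-\beta)/2}$.

Apart from padding by zeros, $X(0)\ne0$ and $\phi_0$ do not depend on $T$.

*Proof:* We build a smoothed maximum of affine functions while observing the run. This is the standard resisting-oracle technique, as in [21].

Put
$$M=\ell^{-2},\qquad\xi=\ell^{1/2},\qquad\rho=(\Lambda+1/\ell)\|g\|.$$
Thus $\rho=O(\ell M)$, which is much smaller than $\xi M$. In Steps 1–5, implied constants depend only on the polygon, $v$, and $\Lambda$.

*Step 1: geometry.* Let $\nu_j$ be the unit vector along $g_j-g_{j-1}$. By Lemma 2(b) and (c), both $\bar h_j-\bar h_{j-1}$ and $\bar h_{j+1}-\bar h_j$ increase strictly from $z_j$ to $z_{j+1}$. By (a) and self-similarity, there is a $\sigma'>0$ such that
$$\langle\nu_{j+1},V(g_j)\rangle\ge\sigma'c^j,\qquad\langle\nu_j,V(\phi)\rangle\ge\sigma'c^j\quad\text{for }\phi\in[g_{j-1},g_j].\tag{14}$$
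The second inequality extends from $\phi=g_j$ to the whole segment because $V$ is nonincreasing in each coordinate. Checking the two endpoints also gives
$$\bar h_j-\bar h_k\ge\sigma(ac)^{\min(j,k)+1}\quad\text{on }[z_j,z_{j+1}],\qquad|j-k|\ge2.\tag{15}$$

*Step 2: construction.* For a finite convex function $\Phi$, let
$$\operatorname{env}\Phi(x)=\min_y\Big\{\Phi(y)+\frac\ell2\|x-y\|^2\Big\}$$
be its Moreau envelope. It is convex, has an $\ell$-Lipschitz gradient, and has the same minimizers and infimum as $\Phi$. Its gradient $\phi$ at $x$ is characterized by $\phi\in\partial\Phi(x-\phi/\ell)$, and the minimum above is attained at $y=x-\phi/\ell$ [22].

Set $t_0=0$ and $t_{j+1}=t_j+\lceil M\omega(a/c)^j/v\rceil$. The rounds $t_j\le t<t_{j+1}$ form *phase $j$*. Let $J$ be the least index with $t_J>T$, and use coordinates $0,\dots,J+n-1$.

Let $\bar X(t)$ interpolate linearly between the points $\bar X(t_j)=Mz_j$. In phase $j$, its increments are $vV(g_j)+O(\ell c^j)$. Start the procedure at $X(0)=Mz_0$, and write $e(t)=X(t)-\bar X(t)$.

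Define
$$h_j(x)=M\bar h_j(x/M)+o_j,\qquad\Phi_j=\max_{0\le k\le j}h_k,\qquad d_j=\frac{h_j-h_{j-1}}{\|g_j-g_{j-1}\|}.$$
We take $o_0=0$. For $j\ge1$, run the procedure on $\operatorname{env}\Phi_{j-1}$ until time $t_j$, and then choose $o_j$ so that
$$d_j(X(t_j))=-\rho.\tag{16}$$

Let $\mathcal B_t$ be the closed ball of radius $\rho$ about $X(t)$. All gradients of these envelopes have norm at most $\|g\|$. By (R1), the points $x-\phi/\ell$ of round $t$ therefore lie in $\mathcal B_t$. The characterization of the gradient gives the following principle.

(P) Replacing $\Phi_j$ by a larger convex function that agrees with it on $\mathcal B_0,\dots,\mathcal B_{t-1}$ does not change the first $t$ rounds.

We prove by induction on $j\le J$ that adding $h_j$ does not change the earlier phases, and that the run on $\operatorname{env}\Phi_j$ has these properties in phase $j$:

- (A) $\|e(t)-e(t_j)\|\le\xi Ma^j$ for $t_j\le t\le t_{j+1}$;
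- (B) every evaluated gradient lies in $[g_{j-1},g_j]$, and equals $g_0$ if $j=0$;
- (C) $\langle\nu_{j+1},X(t)\rangle\le\langle\nu_{j+1},X(t_{j+1})\rangle$ for $t_j\le t\le t_{j+1}$.

*Step 3: distant pieces are inactive.* Suppose that (A) and (B) hold for the part of the run constructed so far. Summing (A) over phases gives $\|e(t)\|=O(\xi Ma^j)$ in phase $j$. By (16) and Lemma 2(b), we have $|o_j-o_{j-1}|=O(\xi M(ac)^j)$. Since $ac<1$, the offsets defined so far satisfy
$$|o_j-o_k|=O\big(\xi M(ac)^{\min(j,k)}\big).\tag{17}$$

In phase $j$, the restriction of $e(t)$ to the support of $g_k$ has norm $O(\xi Ma^{\min(j,k)})$. This is immediate if $j<k+n_0$. From phase $k+n_0$ onward, both $\bar X$ and the evaluated gradients vanish on that support. By (R3), the restricted error then changes by only $O(1)$.

It follows that, within distance $\xi M$ of $X(t)$, the function $h_j-h_k$ differs from $M(\bar h_j-\bar h_k)(\bar X(t)/M)$ by $O(\xi M(ac)^{\min(j,k)})$. For small $\ell$, inequality (15) now gives, for $t$ in phase $j$ and every piece $h_k$ already defined,
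$$h_k<h_j\quad\text{within distance }\xi M\text{ of }X(t),\qquad|j-k|\ge2.\tag{18}$$

*Step 4: the induction.* Consider the new piece $h_j$. On the balls $\mathcal B_t$ of phases up to $j-2$, it lies below $\Phi_{j-1}$ by (18). In phase $j-1$, property (C) and (16) give $d_j(X(t))\le-\rho$, so $h_j\le h_{j-1}$ on $\mathcal B_t$. By (P), the earlier phases are unchanged.

Now proceed one round at a time through phase $j$. As long as (A) holds, (18) shows that only $h_{j-1}$ and $h_j$ can be active on $\mathcal B_t$. This proves (B) for the current round.

By (14) and (R2), the quantity $d_j(X(t))$ increases by $\Omega(c^j)$ in every round. After $O(\rho c^{-j})$ initial rounds it exceeds $\rho$, and from then on all gradients in the phase equal $g_j$. For $j=0$ there are no initial rounds.

During the initial rounds, both $X$ and $\bar X$ move by $O(\rho)$. Each later round changes $e$ by $O(\ell c^j)$. The change in $e$ since time $t_j$, including the current round, is thus $O(\rho+\ell Ma^j)=O(\ell Ma^j)$. For small $\ell$, this extends (A) to the next round.

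In the later rounds, $\langle\nu_{j+1},X(t)\rangle$ increases monotonically by (14) and (R2). Its total increase is $\Omega(Ma^j)$, which exceeds its $O(\rho)$ variation in the initial rounds. This proves (C) and completes the induction.

*Step 5: stopping the trajectory.* Subtract $o_J$ from all pieces, which changes no gradient. By (17),
$$h_k(0)=-(\delta+O(\xi))M(ac)^k<0\qquad\text{for all }k\le J.$$
Choose $r=O(Ma^J)$ so that all balls of radius $\xi M$ about $X(0),\dots,X(t_{J+1})$ lie in $\{\|x\|<r\}$. Define
$$F^*=MH(ac)^J\,\frac{1+ac}2,\qquad\Psi(x)=\max\Big\{\Phi_J(x),\frac{F^*\|x\|^2}{r^2}\Big\},$$
and take
$$F=\operatorname{env}\max\{F^*,\Psi\}.$$
Since $\Psi(0)=0$, the origin minimizes $F$, and the minimum value is $F^*$.

On the balls $\mathcal B_t$ of phase $j$, the function $h_j$ follows a linear decrease from $MH(ac)^j$ to $MH(ac)^{j+1}$, with error $O(\xi M(ac)^j)$. In particular,
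$$\Phi_J-F^*=\Omega\big(M(ac)^J\big)\quad\text{on }\mathcal B_t\text{ for }t<t_J.\tag{19}$$
Let $t_*$ be the first round of phase $J$ with $h_J(X(t_*))\le F^*+\rho\|g_J\|$. It lies in the middle third of that phase. By (P), passing to $F$ changes no round before $t_*$.

Within distance $\xi M$ of $X(t_*)$, we have $\max\{F^*,\Psi\}=\max\{F^*,h_J\}$. This follows from (18), from $d_J(X(t_*))=\Omega(Ma^J)$, and from the choice of $r$. Within half that distance, $\nabla F$ is therefore $\lambda g_J$ for some $\lambda\in[0,1]$, and it vanishes where $h_J\le F^*$.

By (R2), each step in this region equals $\lambda(vV(g_J)+O(\ell c^J))$. Since $\langle g_J,V(g_J)\rangle\le-\|g_J\|^2/b$, such a step lowers $h_J/\|g_J\|$ by at least a constant times its length. The motion stops if $h_J\le F^*$. The remaining path thus has length $O(\rho)$, and it never leaves the region.

Hence $X(t)$ converges and $\lambda\to0$, so the limit is a minimizer. Because $h_J(0)<0$,
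$$\|X(\infty)\|\ge F^*/\|g_J\|-O(\rho)=\Omega(Ma^J).\tag{20}$$

*Step 6: conclusion.* Now fix $\ell$, and allow constants to depend on it. We have $(a/c)^J=\Theta(T)$, which also gives the bound on the dimension. Items 2 and 3 follow from (19), (20), and Lemma 2(d).

For item 1, suppose that $\Psi(x)>F^*$. By convexity, the point $(F^*/\Psi(x))\,x$ is a minimizer. Therefore
$$\operatorname{dist}(x,\operatorname{argmin}F)^2\le\|x\|^2\Big(1-\frac{F^*}{\Psi(x)}\Big)^2\le\frac{r^2}{F^*}\big(\Psi(x)-F^*\big).$$
By the triangle inequality, the envelope satisfies
$$F-F^*\ge\tfrac12\min\{F^*/r^2,\ \ell/2\}\operatorname{dist}(\cdot,\operatorname{argmin}F)^2.$$
Finally, $F^*/r^2=\Omega((c/a)^J)=\Omega(1/T)$. ∎

### D. Realizing the Ratchet with Algorithm 1

Replacing $f(x)$ by $f(Rx)/R^2$ rescales a run without changing $\gamma$, $L$, or $\mu$. To verify Definition 2, it therefore suffices to have an initial distance that is positive and independent of $T$.

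*Proof of Theorem 2:* Take $f=F$ and $\ell\le L$, and assign coordinates to processors by their residues modulo $n$. A round consists of $B$ steps without delays. Every processor updates at the first step. A processor also updates at the other $B-1$ steps exactly when it owns a negative coordinate of $\phi_t$. This schedule satisfies Assumption 2.

If $\gamma B\ell\le1/2$, induction within the round shows that all iterates lie within $2\gamma B\|\phi_t\|$ of $X(t)$. This is (R1), and (R3) is immediate.

If $\phi_t$ is supported on $n$ consecutive coordinates, then each processor owns at most one of its nonzero entries. With the gradient frozen at $\phi_t$, the displacement in the round would be exactly $\gamma\sqrt B\,V(\phi_t)$, with $b=\sqrt B$. The true displacement differs from this by at most $2\gamma^2B^2\ell\|\phi_t\|$, which is (R2).

Step $T$ falls in a round of index at most $T$. Lemma 3 and (1) now give the result, with (R1) extending convergence to the iterates inside the rounds. ∎

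*Proof of Theorem 3:* Let processor 1 own $x$ and processor 2 own a vector $y$ of the same dimension. Take
$$f(x,y)=F(x)+\sum_k\psi(x[k]-y[k]),\qquad\psi(\zeta)=\begin{cases}\alpha_+\zeta^2/2,&\zeta\ge0,\\\alpha_-\zeta^2/2,&\zeta\le0,\end{cases}$$
where $0<\alpha_\pm<L/2$. In case 3 we also require $2\gamma\alpha_\pm<1$. For small $\ell$, this function satisfies Assumption 1 and the stated block Lipschitz bounds. A round is one period of the schedule. We show that the $x$ iterates form a ratchet.

*A round with frozen gradient.* Suppose first that $\nabla F$ is constant. The coordinates then decouple. Consider one of them, with gradient entry $\phi$ and difference $\zeta=x-y$.

The map taking $\zeta$ from one round to the next is a contraction, with a factor $\varrho<1$ independent of $\phi$. In cases 1 and 3, it is a composition of piecewise linear maps with slopes in $(0,1)$. In case 2, it equals
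$$G_\phi^Q(\zeta)+G_0^Q(\zeta)-\zeta,\qquad G_\phi(\zeta)=\zeta-\gamma\phi-\gamma\psi'(\zeta),$$
where powers denote iteration. Its slopes then lie in a fixed compact subset of $(-1,1)$.

The fixed point $\zeta^*(\phi)$ is Lipschitz and positively homogeneous in $\phi$. At this fixed point, $x$ and $y$ move by the same amount in each round. The calculations below show that this amount is $-v(\alpha)\phi$, where $\alpha=\alpha_+$ for $\phi<0$ and $\alpha=\alpha_-$ for $\phi>0$. It is therefore a positive multiple of $V(\phi)$, with
$$b^2=v(\alpha_+)/v(\alpha_-).$$

In case 1, direct substitution gives
$$\zeta^*=-\frac{(1-\gamma\alpha)\phi}{\alpha(2-\gamma\alpha)},\qquad v(\alpha)=\frac\gamma{2-\gamma\alpha}.$$
Both arguments of $\psi'$ in the round have the sign of $-\phi$. Letting $\alpha_+\uparrow L/2$ and $\alpha_-\downarrow0$ gives $b^2\to\hat B$.

In case 2, substitution gives
$$\zeta^*=-\frac\phi{2\alpha},\qquad v(\alpha)=\frac{1-(1-\gamma\alpha)^Q}{2\alpha}.$$
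During a round, the difference seen by processor 1 moves toward $-\phi/\alpha$, and the one seen by processor 2 moves toward zero. Neither changes sign. Letting $\alpha_+\downarrow0$ and $\alpha_-\uparrow L/2$ gives $b^2\to\hat B$.

In case 3, let $\phi\ne0$ and put $\theta=-\psi'(\zeta)/\phi$. For $\theta\in[0,1]$, an update of processor 1 adds $\gamma\alpha(1-\theta)$ to $\theta$, and an update of processor 2 subtracts $\gamma\alpha\theta$. The interval $[0,1]$ is invariant, so it contains the periodic orbit. Summing over one period gives
$$v(\alpha)=\gamma\sum_{t\in T^1}(1-\theta(t))=\gamma\sum_{t\in T^2}\theta(t).$$
We use two limits.

- Fix $P$ and let $\alpha\to0$. Then $\theta$ varies by $O(\alpha)$ in a period, and each processor updates $P(B+1)$ times. Hence $\theta\to1/2$ and $v(\alpha)\to\gamma P(B+1)/2$.
- Fix a small $\alpha$ and let $P\to\infty$. In each half-period, $\theta$ approaches a $B$-periodic orbit geometrically. By the same balance, this orbit is $B/(B+1)+O(\alpha)$ when processor 1 is fast and $1/(B+1)+O(\alpha)$ when it is slow. Hence $v(\alpha)/P\to2\gamma B/(B+1)+O(\alpha)$.

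Choose $\alpha_-$ small, then $P$ large, and then $\alpha_+$ small. This makes $b^2$ arbitrarily close to $(B+1)^2/(4B)$.

In each of the three cases, fix the parameters so that $b>1$ and $\beta_\star(b^2)<\beta$.

*A varying gradient.* Now let $\nabla F$ be $\ell$-Lipschitz. Write $\zeta_t$ for the vector $x-y$ at the start of round $t$, and put $E_t=\|\zeta_t-\zeta^*(\phi_t)\|$. Initialize $y$ so that $E_0=0$.

Suppose that $E_t\le\|\phi_t\|$. A round has a fixed number of steps, so its $x$ iterates stay within $O(\|\phi_t\|)$ of $X(t)$. The evaluated gradients and $\phi_{t+1}$ then differ from $\phi_t$ by $O(\ell\|\phi_t\|)$. Comparison with the frozen round gives
$$E_{t+1}\le\varrho E_t+O(\ell\|\phi_t\|),\qquad\|\phi_{t+1}\|\ge(1-O(\ell))\|\phi_t\|,$$
$$X(t+1)-X(t)=\sqrt{v(\alpha_+)v(\alpha_-)}\;V(\phi_t)+O(E_t+\ell\|\phi_t\|).$$
The implied constants do not depend on the dimension or on $\ell$. For small $\ell$, induction gives $E_t=O(\ell\|\phi_t\|)$ for all $t$. This proves (R1) and (R2), with no restriction on the support of $\phi_t$.

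Under the hypothesis of (R3), we have $|\zeta_t[k]|\le E_t\le\|\phi_t\|$, and this entry contracts by $\varrho$ in every round. Coordinate $k$ of $x$ moves by $O(|\zeta[k]|)$ per round. Summing the geometric series proves (R3).

Lemma 3 therefore applies. The minimizers of $f$ are the points $(x,x)$ with $x\in\operatorname{argmin}F$, and
$$f(x,y)-f^*\ge F(x)-F^*+\tfrac12\min\{\alpha_+,\alpha_-\}\,\|x-y\|^2.$$
Items 1 and 2 of Lemma 3 thus carry over to $f$ up to constants, and (1) gives the PL property. Since $\zeta_t=O(\|\phi_t\|)\to0$, the iterates converge to $(X(\infty),X(\infty))$. Item 3 of Lemma 3 then gives the required distance from $x^*=0$. ∎
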